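# A SHORT PROOF OF WEAK CONVERGENCE FOR AN ALTERNATED INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD UNDER EXPLICIT PARAMETER BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This note gives a short, self-contained proof of the weak convergence theorem of Jiang, Song, Islam and Peng for solvable variational inequalities in real Hilbert spaces. The operator is Lipschitz continuous, sequentially weakly continuous, and pseudo-monotone on the feasible set. The printed theorem omits parameter restrictions on which its proof depends, and it is false without them. We make the restrictions explicit and prove the theorem under a weaker condition. The proof uses one descent inequality, the convexity of a ball, and one test point on a feasible segment.

**Keywords.** Variational inequality, Pseudo-monotone operator, Subgradient extragradient method, Alternated inertia.

## 1. INTRODUCTION

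Consider an operator $A:H\to H$ on a real Hilbert space and a nonempty closed convex set $C\subset H$. The variational inequality $\mathrm{VI}(A,C)$ asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0,\qquad \forall x\in C. \tag{1.1}$$

We write $\Omega$ for its set of solutions.

Korpelevich's extragradient method [1] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [2] showed that a halfspace $H_n\supset C$ can serve for the second projection. Dong, Gibali and Jiang [3], following the projection and contraction methods analyzed in [4], gave the second step its own length:

$$\begin{cases} y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=P_{H_n}(x_n-t_n\lambda_nAy_n).\end{cases} \tag{1.2}$$

Extrapolation at every second iteration goes back to Mu and Peng [5], and it was applied to variational inequalities in [6, 7]. Jiang, Song, Islam and Peng [8] combined it with a step of type (1.2), an adaptive stepsize and an averaging step. Their main result [8, Theorem 4.1] is weak convergence to a point of $\Omega$ for pseudo-monotone $A$.

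Their proof has two long parts. The first expands the squared distances to a solution over two iterations and controls the resulting coefficients. The second identifies weak cluster points by Vuong's technique [9], which tests the operator at moving points of the form

$$x+\varepsilon_k\frac{Ax_{n_k}}{\|Ax_{n_k}\|^2}. \tag{1.3}$$

This requires a sequence of tolerances, a lower bound for the denominators, separate treatment of the zeros of $A$, and Minty's lemma. It also uses pseudo-monotonicity outside $C$, since the points (1.3) need not be feasible. The same technique appears in [10] and in the recent papers [11, 12].

**Motivation and approach.** We remove both the two-step expansion and the construction (1.3).

For the first part, a single inequality shows that a whole segment in the direction of the correction step moves toward $\Omega$. The next iterate and its inertial extrapolation both lie on this segment, so the convexity of a ball handles the following iteration. The inequality adapts the computation in [3, Lemma 3.3]. The view of alternated inertia as over-relaxation is taken from Iutzeler and Hendrickx [13, Section 3.3], who treat averaged operators.

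For the second part, one fixed point of $C$ replaces the points (1.3), and none of the accompanying steps is needed (Lemma 4.2). Moving along a feasible segment is Minty's classical idea [14]. Here it is done before passing to the limit, so that weak continuity applies directly. We have not seen this shortcut in the work cited above.

The statement of the theorem needs one correction. Theorem 4.1 of [8] lists only Conditions 1–4 below, and in that form it is false. Its proof introduces further parameter assumptions and also relies on an unstated sign restriction. Our Condition 5 follows from these (Lemma 3.2). We therefore obtain the same conclusion for the same algorithm, for all parameters meeting the requirements of the original argument, with pseudo-monotonicity assumed only on $C$.

Section 2 fixes terminology, and Section 3 states the algorithm and its assumptions. Section 4 proves convergence. Section 5 shows that no part of Condition 5 can be deleted, and Section 6 concludes.

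## 2. PRELIMINARIES

The symbol $\rightharpoonup$ denotes weak convergence.

**Definition 2.1.** An operator $A:H\to H$ is

(a) *pseudo-monotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(b) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(c) *sequentially weakly continuous* if $Ax_k\rightharpoonup Ax$ whenever $x_k\rightharpoonup x$.

We use three textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The projection onto a nonempty closed convex set $D$ satisfies

$$\langle v-P_Dv,\;x-P_Dv\rangle\le0,\qquad \forall v\in H,\ x\in D. \tag{2.1}$$

## 3. THE ALGORITHM

The first four conditions and the algorithm are those of [8].

**Condition 1.** *The set $C$ is nonempty, closed and convex.*

**Condition 2.** *The operator $A:H\to H$ is $L$-Lipschitz continuous, sequentially weakly continuous, and pseudo-monotone on $C$.*

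**Condition 3.** *$\Omega\neq\emptyset$.*

**Condition 4.** *The constants $\gamma,\tau_1>0$ satisfy $\gamma\tau_1L<1$.*

**Algorithm 1.** Take $x_0,x_1\in C$, $\mu\in(0,1)$, $0\le\alpha<(1-\mu)/2$, $\beta_n\in(0,1)$ and $\kappa_n>0$. For $n\ge1$:

*Step 1.* Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha(x_n-x_{n-1})$ for odd $n$.

*Step 2.* Put $y_n=P_C(w_n-\gamma\tau_nAw_n)$ and

$$\tau_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \tau_n\Big\},&Aw_n\ne Ay_n,\\ \tau_n,&Aw_n=Ay_n.\end{cases}$$

*Step 3.* Put

$$\begin{aligned} d_n&=w_n-y_n-\gamma\tau_n(Aw_n-Ay_n),\\ H_n&=\{x\in H:\langle w_n-\gamma\tau_nAw_n-y_n,\,x-y_n\rangle\le0\},\\ \theta_n&=\kappa_n\|w_n-y_n\|^2/\|d_n\|^2\qquad(\theta_n=0\text{ if }d_n=0),\\ z_n&=P_{H_n}(w_n-\tau_n\theta_nAy_n),\\ x_{n+1}&=(1-\beta_n)z_n+\beta_nx_n.\end{aligned}$$

We collect the parameter restrictions in one condition.

**Condition 5.** *We have $\bar\beta:=\sup_n\beta_n<1$ and $\inf_n\kappa_n>0$, and there is $\sigma\in(0,1-\alpha)$ such that*

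$$\theta_n\|d_n\|^2\le2\sigma\gamma\langle d_n,w_n-y_n\rangle,\qquad\forall n\ge1. \tag{3.1}$$

Throughout, we abbreviate

$$r_n=w_n-y_n,\qquad u_n=w_n-z_n,\qquad g_n=\frac{\theta_n}{\gamma}d_n,\qquad q_n=\gamma\tau_nL.$$

**Lemma 3.1.** *Under Conditions 1–4, $\min\{\tau_1,\mu/L\}\le\tau_n\le\tau_1$, and*

$$\|d_n\|\le2\|r_n\|,\qquad \kappa_n\|r_n\|\le2\gamma\|g_n\|, \tag{3.2}$$

$$C\subset H_n=\{x\in H:\ \gamma\tau_n\langle Ay_n,x-y_n\rangle\ge\langle d_n,x-y_n\rangle\}. \tag{3.3}$$

*Proof.* The quotient in Step 2 is at least $\mu/L$, which gives the bounds on $\tau_n$. Lipschitz continuity gives $\|d_n-r_n\|\le q_n\|r_n\|$, where $q_n\le q_1<1$. Hence $\|d_n\|\le2\|r_n\|$, and $d_n=0$ forces $r_n=0$. If $d_n\ne0$, then $\gamma\|g_n\|=\kappa_n\|r_n\|^2/\|d_n\|\ge\kappa_n\|r_n\|/2$. In (3.3), the inclusion follows from (2.1), and the equality from $w_n-\gamma\tau_nAw_n-y_n=d_n-\gamma\tau_nAy_n$. □

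The rest of this section compares Condition 5 with the assumptions of [8] and is not used in the convergence proof. In [8, Lemmas 3.1 and 4.1, Remark 4.1], the sequence $\{\kappa_n\}$ is taken between two positive constants, $\bar\beta<1$ is assumed, and $\varepsilon,\delta>0$ are required to satisfy

$$(1-\bar\beta)\min\{a_n,b_n\}\ge2\alpha\qquad\text{whenever }d_n\neq0, \tag{3.4}$$

where

$$a_n=1-\frac{\tau_n\theta_nL^2}{\varepsilon}-\Big(1-\frac{\theta_n}{\gamma}\Big)\delta,\qquad b_n=1-\tau_n\theta_n\varepsilon-\Big(1-\frac{\theta_n}{\gamma}\Big)\frac1\delta.$$

Moreover, [8, (4.10)] multiplies Young's inequality by $1-\theta_n/\gamma$, which requires $\theta_n\le\gamma$. Without this last restriction the iterates can diverge even when (3.4) holds (Example 5.1).

**Lemma 3.2.** *Assume Conditions 1–4, $\bar\beta<1$ and $\inf_n\kappa_n>0$. Then Condition 5 holds in each of the following cases:*

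*(a) (3.4) holds and $\theta_n\le\gamma$ for all $n$;*

*(b) $\sup_n\kappa_n<2\gamma(1-\alpha)(1-\gamma\tau_1L)$.*

*Proof.* Only indices with $d_n\neq0$ matter.

(a) Put $t_n=\theta_n/\gamma$. From $\|d_n-r_n\|\le q_n\|r_n\|$ and $\|d_n\|\le(1+q_n)\|r_n\|$ we get

$$2\langle d_n,r_n\rangle\ge\|d_n\|^2+(1-q_n^2)\|r_n\|^2\ge\frac{2\|d_n\|^2}{1+q_n}.$$

It therefore suffices to show that $\sup_n t_n(1+q_n)<2(1-\alpha)$. For $\alpha=0$, this follows from $t_n\le1$ and $q_n\le q_1<1$. For $\alpha>0$, the inequalities $L^2/\varepsilon+\varepsilon\ge2L$ and $\delta+1/\delta\ge2$ give

$$2\alpha<\frac{2\alpha}{1-\bar\beta}\le\frac{a_n+b_n}{2}\le1-t_nq_n-|1-t_n|\le2-t_n(1+q_n). \tag{3.5}$$

(b) Use $\theta_n\|d_n\|^2=\kappa_n\|r_n\|^2$ and $\langle d_n,r_n\rangle\ge(1-q_1)\|r_n\|^2$. □

**Remark 3.1.** Case (b) can be checked before the algorithm is run, and it allows $\theta_n>\gamma$. One could also repair [8, (4.10)] by writing $|1-\theta_n/\gamma|$ in $a_n$ and $b_n$. The last two inequalities of (3.5) then hold for every $t_n$. So (3.1) covers that version too, when $\alpha>0$, or when $\alpha=0$ and $\inf_n a_n>0$, as the summation step in [8] requires.

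## 4. CONVERGENCE ANALYSIS

**Lemma 4.1.** *Under Conditions 1–5 there is $c>0$ such that, for all $n\ge1$, $p\in\Omega$ and $s\in[0,1+\alpha]$,*

$$\|w_n-su_n-p\|^2\le\|w_n-p\|^2-cs\big(\|u_n\|^2+\|g_n\|^2\big). \tag{4.1}$$

*Proof.* We omit the index $n$ on vectors and scalars. By (1.1) and pseudo-monotonicity, $\langle Ay,y-p\rangle\ge0$. Apply in turn (2.1) at $p\in H_n$, this inequality, and (3.3) at $z\in H_n$:

$$\langle u,z-p\rangle\ge\tau\theta\langle Ay,z-p\rangle\ge\tau\theta\langle Ay,z-y\rangle\ge\langle g,z-y\rangle=\langle g,r\rangle-\langle g,u\rangle.$$

By (3.1), $2\langle g,r\rangle\ge\|g\|^2/\sigma$. Fix $\eta\in(\sigma,1-\alpha)$, and note that $2\langle g,u\rangle\le\eta\|u\|^2+\|g\|^2/\eta$. Since $w=z+u$ and $2-s\ge1-\alpha$,

$$\begin{aligned}\|w-p\|^2-\|w-su-p\|^2&=s\big[(2-s)\|u\|^2+2\langle u,z-p\rangle\big]\\ &\ge s\Big[(1-\alpha-\eta)\|u\|^2+\Big(\frac1\sigma-\frac1\eta\Big)\|g\|^2\Big].\end{aligned}$$

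Take for $c$ the smaller of these two positive coefficients. □

**Lemma 4.2.** *Assume Conditions 1 and 2. Let $v_k\in C$ satisfy $v_k\rightharpoonup p$ and*

$$\liminf_{k\to\infty}\langle Av_k,x-v_k\rangle\ge0,\qquad\forall x\in C. \tag{4.2}$$

*Then $p\in\Omega$.*

*Proof.* Since $C$ is weakly closed, $p\in C$. Suppose that $\langle Ap,x-p\rangle<0$ for some $x\in C$. By continuity, there is $t\in(0,1)$ such that $m=p+t(x-p)\in C$ satisfies $\langle Am,x-p\rangle<0$. Then

$$\langle Am,v_k-m\rangle\to-t\langle Am,x-p\rangle>0.$$

For large $k$, pseudo-monotonicity on $C$ gives $\langle Av_k,v_k-m\rangle\ge0$. As $Av_k\rightharpoonup Ap$, it follows that

$$\langle Av_k,x-v_k\rangle\le\langle Av_k,x-m\rangle\to(1-t)\langle Ap,x-p\rangle<0,$$

contrary to (4.2). □

**Theorem 4.1.** *Under Conditions 1–5, the iterates $x_n$ of Algorithm 1 converge weakly to a point of $\Omega$.*

*Proof.* Fix $p\in\Omega$ and an even $n$. Then $w_n=x_n$, so

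$$x_{n+1}=x_n-(1-\beta_n)u_n,\qquad w_{n+1}=x_n-(1+\alpha)(1-\beta_n)u_n.$$

Both step lengths belong to $[1-\bar\beta,\,1+\alpha]$. By Lemma 4.1, both points lie in the ball

$$B=\Big\{x\in H:\ \|x-p\|^2\le\|x_n-p\|^2-c(1-\bar\beta)\big(\|u_n\|^2+\|g_n\|^2\big)\Big\}.$$

The same lemma, at index $n+1$ with $s=1$, gives $\|z_{n+1}-p\|\le\|w_{n+1}-p\|$. Thus $z_{n+1}\in B$. The point $x_{n+2}$ is a convex combination of $z_{n+1}$ and $x_{n+1}$, so it lies in $B$ as well:

$$\|x_{n+2}-p\|^2\le\|x_n-p\|^2-c(1-\bar\beta)\big(\|u_n\|^2+\|g_n\|^2\big). \tag{4.3}$$

From now on, $n\to\infty$ through even values. By (4.3), $\|x_n-p\|$ converges for every $p\in\Omega$, and $u_n,g_n\to0$. In particular, the even iterates are bounded. By (3.2) and $\inf_n\kappa_n>0$, also $x_n-y_n=r_n\to0$ and $d_n\to0$. Since $\tau_n$ is bounded away from zero, (3.3) yields

$$\langle Ay_n,x-y_n\rangle\ge\frac{\langle d_n,x-y_n\rangle}{\gamma\tau_n}\to0,\qquad\forall x\in C.$$

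Lemma 4.2, applied to subsequences of $\{y_n\}$, now shows that every weak cluster point of the even iterates lies in $\Omega$.

We finish with Opial's argument [15]. If $p$ and $p'$ are two such cluster points, then

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. The even iterates therefore converge weakly to a point of $\Omega$. The odd iterates have the same weak limit, because $\|x_{n+1}-x_n\|\le\|u_n\|\to0$ for even $n$. □

## 5. EXAMPLES

In both examples, $H=C=\mathbb R$, $Ax=x$, $L=\gamma=1$, $\tau_1=1/20$, $\mu=0.7$ and $x_0=x_1=1$. Conditions 1–4 hold with $\Omega=\{0\}$, and direct calculation gives

$$\tau_n=\frac1{20},\qquad r_n=\frac{w_n}{20},\qquad d_n=\frac{19}{20}r_n,\qquad H_n=\mathbb R,\qquad z_n=\Big(1-\frac{\kappa_n}{19}\Big)w_n.$$

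**Example 5.1.** Take $\alpha=0.075$, $\beta_n=1/2$ and $\kappa_n=114$. Then $z_n=-5w_n$ and $x_2=-2$. For even $n$,

$$x_{n+1}=-2x_n,\qquad w_{n+1}=-\frac{89}{40}x_n,\qquad x_{n+2}=\frac{73}{16}x_n.$$

The iterates are unbounded, so (3.1) cannot be deleted. Here $\theta_n=2400/19$, and $\varepsilon=\delta=1$ gives $a_n=b_n=120$. The example thus satisfies (3.4) and belongs to the family proposed as admissible in [8, Remark 4.1].

**Example 5.2.** Take $\alpha=0$, and let $(\beta_n,\kappa_n)$ be either $(1-2^{-n},\,1/2)$ or $(1/2,\,2^{-n})$. In both cases (3.1) holds with $\sigma=1/2$, and

$$x_{n+1}=\Big(1-\frac{2^{-n}}{38}\Big)x_n.$$

The iterates tend to a positive number, which is not a solution. Hence neither $\bar\beta<1$ nor $\inf_n\kappa_n>0$ can be deleted.

## 6. CONCLUSION

Under Conditions 1–5, weak convergence of the method of [8] follows from two short lemmas and the convexity of a ball. Condition 5 covers the parameter requirements of the original argument, and the theorem fails if any of its three parts is omitted. Lemma 4.2 does not depend on the algorithm. It can replace the construction (1.3) for other methods that produce feasible points satisfying (4.2), whenever Conditions 1 and 2 hold.

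## REFERENCES

[1] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[2] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

[3] Q. L. Dong, A. Gibali, and D. Jiang. A modified subgradient extragradient method for solving the variational inequality problem. arXiv:1801.00561, 2018.

[4] X. Cai, G. Gu, and B. He. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Computational Optimization and Applications*, 57:339–363, 2014.

[5] Z. Mu and Y. Peng. A note on the inertial proximal point method. *Statistics, Optimization and Information Computing*, 3:241–248, 2015.

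[6] Y. Shehu and O. S. Iyiola. Projection methods with alternating inertial steps for variational inequalities: weak and linear convergence. *Applied Numerical Mathematics*, 157:315–337, 2020.

[7] Y. Shehu, Q. L. Dong, and L. L. Liu. Fast alternated inertial projection algorithms for pseudo-monotone variational inequalities. *Journal of Computational and Applied Mathematics*, 415:Article ID 114517, 2022.

[8] X. Y. Jiang, G. H. Song, M. Islam, and Z. Y. Peng. An alternated inertial proximal-type subgradient extragradient method for pseudo-monotone variational inequalities. *Applicable Nonlinear Analysis*, 3(2):76–92, 2026.

[9] P. T. Vuong. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *Journal of Optimization Theory and Applications*, 176:399–409, 2018. Corrigendum: 185:300–301, 2020.

[10] R. I. Boţ, E. R. Csetnek, and P. T. Vuong. The forward–backward–forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *European Journal of Operational Research*, 287(1):49–60, 2020.

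[11] M. Wang, H. Liu, and J. Yang. A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389, 2025.

[12] J. W. Peng, J. J. Luo, and A. Adamu. A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370, 2026.

[13] F. Iutzeler and J. M. Hendrickx. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. arXiv:1603.05398, 2016.

[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[15] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.
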